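# ADMISSIBILITY IN EMPIRICAL BAYES ESTIMATION OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A current sample and $n$ past samples, each of size $m$, are drawn from distributions chosen independently by a Dirichlet process. The parameter $\alpha$ has known total mass $M$ and is otherwise arbitrary; it may have atoms. The loss is squared error integrated against a non-atomic weight. Korwar and Hollander showed that two past samples suffice to improve on the current sample distribution function, whatever $\alpha$ may be. We ask whether any past samples are needed.

The answer depends on the arithmetic of $M$. For $n=0$, the sample distribution function is admissible exactly when $m$ is at most a critical size $m^*(M)$, and $m^*(M)=\infty$ if and only if $M$ is an integer. For non-integer $M$, a fixed reweighting of the order statistics can dominate it if and only if $m>2\lceil M\rceil$. General estimators succeed much earlier: $m^*(M)$ has exact order $M^{2/3}$ when $M\to\infty$ with its distance from the integers at least a fixed negative power of $M$. For $n\ge1$, the pooled form of the Korwar–Hollander estimator is admissible if and only if $m=1$. The same integer dichotomy holds for the sample mean, over parameters with finite variance.

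## 1. Introduction

Let $P_1,\dots,P_{n+1}$ be independent Dirichlet processes on the real line (Ferguson [5]) with common parameter $\alpha$. A sample of size $m$ is taken from each, and $\hat F_i$ denotes the $i$th sample distribution function. The distribution function $F_{n+1}$ of $P_{n+1}$ is to be estimated by a distribution function $\delta$, with loss

$$\|F_{n+1}-\delta\|^2=\int(F_{n+1}-\delta)^2\,dW. \tag{1.1}$$

Throughout, $W$ is a non-atomic probability measure and $M=\alpha(\mathbb R)>0$ is known. Put $p=M/(M+m)$ and $F_0(t)=\alpha((-\infty,t])/M$. If $\alpha$ were known, one would use the Bayes estimator $\tilde F=pF_0+(1-p)\hat F_{n+1}$, whose Bayes risk we call $R(\alpha)$.

Write $R_n(\delta,\alpha)$ for the overall expected loss of $\delta$. One estimator *dominates* another if its overall expected loss is no larger for every $\alpha$ of mass $M$, and smaller for some. An estimator that is not dominated is *admissible*. For admissibility in empirical Bayes problems see Meeden [11].

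Korwar and Hollander [10] replace $F_0$ in $\tilde F$ by the average of the $n$ past sample distribution functions. Their estimator has overall expected loss $(1+M/(mn))R(\alpha)$, against $(1+M/m)R(\alpha)$ for $\hat F_{n+1}$. It therefore dominates $\hat F_{n+1}$ when $n\ge2$. Zehnwirth [15] treats unknown $M$. Ghosh, Lahiri and Tiwari [6] improve on these estimators by also using the current sample to estimate $F_0$. In our setting this gives

$$H_n=p\bar F+(1-p)\hat F_{n+1},\qquad \bar F=\frac1{n+1}\sum_{i=1}^{n+1}\hat F_i, \tag{1.2}$$

with $R_n(H_n,\alpha)=(1+M/(m(n+1)))R(\alpha)$. So one past sample is enough.

When $n=0$, the estimator $H_0$ is the sample distribution function itself, which we write as $\hat F$. *Can $\hat F$ be dominated with no past at all?* One might expect not, since nothing is known about $F_0$ and the sample distribution function is admissible under ordinary random sampling ([4], [12]).

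In Section 2 we decide the admissibility of $H_n$ for all $n$, $m$ and $M$, in terms of a critical size $m^*(M)$ defined by a moment problem. For integer $M$ the expectation above is correct at every sample size. In Section 3 we show that for every other $M$ it fails once $m>2\lceil M\rceil$, and that this bound is exact for reweightings of the order statistics. In Section 4 we find the order, $M^{2/3}$, of the critical size for large $M$ not too close to an integer. Section 5 treats the mean. The results concern the existence of uniform improvements; we do not claim that the improvements are numerically large.

Our admissibility proofs use the stepwise Bayes method of Hsuan [8] and Brown [2], as applied in [4] and [12]. Moment problems were linked to binomial admissibility by Skibinsky and Rukhin [13]. A critical sample size occurs for the binomial variance in Brown, Chow and Fong [3]. The functional $\Lambda_y$ below is a weighted Ehrhart polynomial (see [1]) evaluated at a non-integer, a device akin to Grigoriev's [7] fractional counting for the knapsack problem. We know of no earlier work on the dependence of admissibility on the integrality of $M$, or on the thresholds found here.

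## 2. Admissibility of $H_n$

Since $\tilde F$ is the posterior mean and $H_n-\tilde F=p(\bar F-F_0)$, we have

$$R_n(H_n+h,\alpha)-R_n(H_n,\alpha)=E\{2p\langle h,\bar F-F_0\rangle+\|h\|^2\}. \tag{2.1}$$

Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(W)$.

Let $\mathbb N=\{0,1,\dots\}$, $|a|=a_1+\dots+a_k$, and $S_k(y)=\{a\in[0,\infty)^k:|a|=y\}$. Write $e_i$ for the unit vectors and $(x)_j=x(x+1)\cdots(x+j-1)$. For a polynomial $f$ in $k$ variables and $y\in\mathbb N$, put

$$\Lambda_yf=\sum_{a\in\mathbb N^k,\ |a|=y}f(a).$$

The polynomials $b_r(a)=\prod_i\binom{a_i+r_i}{r_i}$, $r\in\mathbb N^k$, form a basis, and

$$\Lambda_yb_r=\binom{y+|r|+k-1}{|r|+k-1}. \tag{2.2}$$

Thus $\Lambda_yf$ is a polynomial in $y$, and this defines it for all $y>0$. Identities that are polynomial in $y$ extend from the integers. In particular $\Lambda_y[(|a|-y)f]=0$, so $\Lambda_yf$ depends only on the restriction of $f$ to $S_k(y)$.

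Call $\Lambda_y$ *$(k,d)$-positive* if $\Lambda_yf\ge0$ whenever $f$ has degree at most $d$ and is non-negative on $S_k(y)$. By the Hahn–Banach and Riesz theorems, this holds exactly when $\Lambda_y$ agrees, up to degree $d$, with a finite positive measure on $S_k(y)$. It always holds if $k=1$ or $d=0$.

Lemmas 2.1 and 2.2 connect this property with (2.1).

**LEMMA 2.1.** *Let $k\le m$ and $d=m+1-k$. As functions on $S_k(M)$, the polynomials*

$$B_{r,i}=b_r(a)\Big(\frac{r_i+1}{m}-\frac{a_i}{M}\Big),\qquad |r|=m-k,\quad 1\le i\le k,$$

*span the space of polynomials $f$ of degree at most $d$ with $\Lambda_Mf=0$.*

**PROOF.** The identity $a_ib_r=(r_i+1)(b_{r+e_i}-b_r)$ gives

$$B_{r,i}=\frac{r_i+1}{M}\Big(\frac{M+m}{m}\,b_r-b_{r+e_i}\Big).$$

Hence $\Lambda_MB_{r,i}=0$ by (2.2). The span contains every $b_{r+e_i}-b_{r+e_j}$, and so every difference of two members of the family $\{b_{r'}:|r'|=d\}$.

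Summing the same identity over $i$ gives $(M+|r|+k)b_r=\sum_i(r_i+1)b_{r+e_i}$ on $S_k(M)$, for any $r$. So that family spans all polynomials of degree at most $d$ on $S_k(M)$. Its members have the same positive value under $\Lambda_M$, and their differences therefore span the kernel. ||

Divide the line into $k$ cells with $\alpha$-masses $a\in S_k(M)$. Let $Z$ be the array of cell labels of the $N=(n+1)m$ observations. A sample has a specified label sequence, with label counts $y_i$, with probability $\prod_i(a_i)_{y_i}/(M)_m$.

Call an array $z$ *full* if each total count $x_i$ is positive. A full array has probability $a_1\cdots a_k\,w_z(a)$, where $w_z$ is a polynomial. For full $z$ put

$$v_{z,i}(a)=w_z(a)\,(x_i/N-a_i/M).$$

**LEMMA 2.2.** (a) *Suppose that, for some $k\ge2$, a linear combination of the $v_{z,i}$ is strictly negative on $S_k(M)$. Then $H_n$ is inadmissible.*

(b) *Suppose that for each $k\le K$ there is a finite positive measure on $S_k(M)$ under which every $v_{z,i}$ has integral zero and every $w_z$ has positive integral. If $R_n(\delta,\cdot)\le R_n(H_n,\cdot)$, then $\delta=H_n$ in $L^2(W)$ at every data set with at most $K$ distinct values.*

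**PROOF.** (a) Let the cells be $(t_{i-1},t_i]$, with $t_0=-\infty$ and $t_k=\infty$. Put $D_j=\bar F(t_j)-F_0(t_j)$. Then $x_i/N-a_i/M=D_i-D_{i-1}$ and $D_0=D_k=0$.

The hypothesis therefore supplies $c>0$ and numbers $\gamma_j(z)$, $1\le j<k$, vanishing unless $z$ is full, such that

$$E\sum_j\gamma_j(Z)D_j\le-c\,a_1\cdots a_k.$$

Also $E\sum_j\gamma_j(Z)^2\le C\,a_1\cdots a_k$ for some $C$. After multiplying the $\gamma_j$ by a small positive constant, we have

$$E\sum_j\{2p\gamma_j(Z)D_j+\gamma_j(Z)^2\}\le-c'a_1\cdots a_k \tag{2.3}$$

with $c'>0$, for all $\alpha$ and all cut points.

Now take as cut points the ordered values of independent draws $T_1,\dots,T_{k-1}$ from $W$. Let $J$ be the rank of $T_1$, and define

$$h(t)=E[\gamma_J(Z)\mid T_1=t,\ \text{data}].$$

The rank $J$ is uniform and independent of the ordered values. By Jensen's inequality and (2.3), the difference (2.1) is at most $-c'E[a_1\cdots a_k]/(k-1)$. This is never positive, and it is negative when $\alpha$ has full support.

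Finally, project $H_n+h$ in $L^2(W)$ onto the closed convex set of non-decreasing $[0,1]$-valued functions. This cannot increase the loss. The function $H_n+h$ equals 0 to the left of the data and 1 to the right, because a cut point there leaves a cell empty. The projection retains these values, by its uniqueness. As $W$ is non-atomic, the projection may be taken right-continuous, so it is a distribution function.

(b) Put $h=\delta-H_n$ and use induction on the number $k$ of distinct values. Let $\alpha$ have masses $a_i>0$ at $k$ fixed points $u_i$. By the induction hypothesis only full arrays contribute to (2.1). Dividing by $a_1\cdots a_k$ gives

$$\sum_{z\ \rm full}\Big\{2p\sum_i\langle h_z,1_{[u_i,\infty)}\rangle\,v_{z,i}(a)+\|h_z\|^2w_z(a)\Big\}\le0. \tag{2.4}$$

By continuity this holds on all of $S_k(M)$. Integration against the given measure shows that every $h_z$ is zero. ||

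**DEFINITION 2.3.** The *critical size* $m^*(M)$ is the supremum of the integers $m$ such that $\Lambda_M$ is $(k,d)$-positive whenever $k+d\le m+1$.

This number does not involve $W$, and it is at least 1.

**THEOREM 2.4.** (i) *For $n=0$, the estimator $\hat F$ is admissible if and only if $m\le m^*(M)$. If $M$ is an integer, it is admissible for every $m$.*

(ii) *For $n\ge1$, the estimator $H_n$ is admissible if and only if $m=1$.*

**PROOF.** (i) Here $w_z$ and $v_{z,i}$ are the same positive multiple of $b_r$ and $B_{r,i}$, where $r_i=x_i-1$.

Let $m\le m^*(M)$. For each $k\le m$, take a measure representing $\Lambda_M$ up to degree $m+1-k$. By (2.2) and Lemma 2.1, these measures satisfy Lemma 2.2(b) with $K=m$.

Let $m>m^*(M)$. Then for some $2\le k\le m$ there is a polynomial $f\ge0$ on $S_k(M)$, of degree at most $m+1-k$, with $\Lambda_Mf<0$. Put $c=-\Lambda_Mf/\Lambda_M1>0$. By Lemma 2.1, the strictly negative polynomial $-(f+c)$ is a combination of the $v_{z,i}$, and Lemma 2.2(a) applies.

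For integer $M$, the functional $\Lambda_M$ is a sum of point evaluations, so $m^*(M)=\infty$.

(ii) If $m=1$, then $w_z$ is proportional to $\prod_i a_i^{x_i-1}$. The uniform measure on $S_k(M)$ satisfies Lemma 2.2(b), by the formula for the mean of a Dirichlet distribution. This is the familiar argument for ordinary random sampling.

If $m\ge2$, take $k=N-1$. Let $z$ and $z'$ be full arrays in which label $i$ occurs twice: within one sample for $z$, and in different samples for $z'$. Then $w_z$ and $w_{z'}$ equal $a_i+1$ and $a_i$, each divided by $((M)_m)^{n+1}$. So $2/N-a_i/M$ lies in the span of the $v$'s. Summing over $i$ puts the non-zero constant $1-2/N$ in the span, and Lemma 2.2(a) applies. ||

## 3. The performance of reweighted order statistics relative to the sample distribution function

From now on $n=0$. A *reweighting* is an estimator $\phi(\hat F(t))$, where $\phi$ is non-decreasing with $\phi(0)=0$ and $\phi(1)=1$. It gives the order statistics fixed weights in place of $1/m$.

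**THEOREM 3.1.** *Some reweighting dominates $\hat F$ if and only if $M$ is not an integer and $m>2\lceil M\rceil$. In that case $\phi$ can be chosen, depending only on $M$ and $m$, so that the mean squared error is strictly reduced at every $t$ with $0<F_0(t)<1$. In particular, $m^*(M)\le2\lceil M\rceil$ for non-integer $M$.*

**PROOF.** By Theorem 2.4 we may assume that $\kappa-1<M<\kappa$ for an integer $\kappa$. Take $k=2$ and write $a$ for $a_1$.

For large integer $M$, let $q_j$ and $\tilde q_j$ be the monic orthogonal polynomials for the weights $a(M-a)$ and $a$ on $\{0,\dots,M\}$. They are Hahn polynomials in $a-1$, with parameters $(1,1,M-2)$ and $(1,0,M-1)$. Their three-term recurrences ([9], Section 9.5) have coefficients that are polynomial in $M$. The coefficients giving the ratio of the $j$th squared norm to the $(j-1)$th are, respectively,

$$\frac{j(j+2)(M^2-(j+1)^2)}{4(2j+1)(2j+3)}\quad\text{and}\quad\frac{j(j+1)(M-j)(M+j+1)}{4(2j+1)^2}.$$

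Hence orthogonality under $\Lambda_M$ persists for all real $M>0$, and

$$\Lambda_M[a(M-a)q_j^2]=c_jM\prod_{i=1}^{j+1}(M^2-i^2), \tag{3.1}$$

$$\Lambda_M[a\tilde q_j^2]=\tilde c_j\prod_{i=0}^{j}(M-i)(M+i+1), \tag{3.2}$$

with positive constants $c_j$ and $\tilde c_j$.

Suppose $m>2\kappa$. The polynomial $a(M-a)q_{\kappa-1}^2$ is non-negative on $[0,M]$ and has degree at most $m-1$. Its value (3.1) has exactly one negative factor. As in Theorem 2.4(i), some combination of the $B_{r,1}=-B_{r,2}$ is therefore strictly negative on $[0,M]$.

Put $Y=m\hat F(t)$ and $\theta=F_0(t)$, and multiply this combination by $a(M-a)$. We obtain $c>0$ and a function $g$, with $g(0)=g(m)=0$, such that

$$E[g(Y)(Y/m-\theta)]\le-c\,\theta(1-\theta)\qquad(0\le\theta\le1). \tag{3.3}$$

Also $Eg(Y)^2\le C\theta(1-\theta)$. Define

$$\phi(x/m)=x/m+\epsilon g(x). \tag{3.4}$$

For small $\epsilon>0$ this is a reweighting. By the pointwise form of (2.1), it changes the mean squared error at $t$ by at most $(-2pc\epsilon+C\epsilon^2)\theta(1-\theta)$. This proves the first half.

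Suppose $m\le2\kappa$. By the Markov–Lukács theorem ([14], Theorem 1.21.1), a polynomial of degree at most $2\kappa-1$ that is non-negative on $[0,M]$ is a sum of terms $aA^2$ and $(M-a)A^2$ with $\deg A\le\kappa-1$. The value (3.2) is positive for $j\le\kappa-1$. By this and symmetry, $\Lambda_M$ is $(2,m-1)$-positive.

By Lemma 2.2(b), a reweighting that is nowhere worse than $\hat F$ agrees with it on all samples with at most two distinct values. Taking two values $u_1<u_2$ with $W([u_1,u_2))>0$ gives $\phi(x/m)=x/m$ for all $x$. ||

For example, let $M<1$ and $m=3$. With $g(1)=1$ and $g(2)=-1$,

$$\frac{E[g(Y)(Y/3-\theta)]}{Eg(Y)^2}=\frac{(M-1)/3-2M\theta(1-\theta)}{M+2}.$$

So $\hat F$ is dominated by the weights $\frac13+\epsilon$, $\frac13-2\epsilon$, $\frac13+\epsilon$, where

$$\epsilon=\frac{M(1-M)}{3(M+2)(M+3)}.$$

## 4. The order of the critical size

Reweightings use only two cells at a time. With many cells, domination begins much earlier. We need one lemma for each direction of the estimate.

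In this section $C$ denotes absolute constants that may change from line to line. A hat on a measure or density denotes its Laplace transform. The first lemma constructs a measure that is close to Lebesgue measure far out, but imitates a lattice very accurately.

**LEMMA 4.1.** *Let $\ell\ge20$ be an integer, $D=\lfloor\ell^2/10\rfloor$, and $\lambda=\ell^{-1}\sum_{j\ge0}\delta_{j/\ell}$. There is a positive measure $\nu$ on $[0,\infty)$ such that:*

(a) *$\nu$ is at least one half of Lebesgue measure on $[2,\infty)$;*

(b) *$\hat\nu(z)-1/z$ extends analytically to $\operatorname{Re}z>-1/4$, and is bounded there by $C$;*

(c) *the analytic continuation of $\hat\nu-\hat\lambda$ is bounded by $2^{1-D}$ on $|z|\le1/5$.*

**PROOF.** Let $\chi$ be the gamma distribution function with shape and rate $\ell$. Then $\hat\chi(z)=z^{-1}(1+z/\ell)^{-\ell}$. Chebyshev's and Markov's inequalities give $\chi(2)\ge3/4$ and $1-\chi(a)\le2e^{-a/2}$.

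By Poisson summation, the Laplace transform of $\chi\,d\lambda$ is $\hat\chi+\mathcal E$, where

$$\mathcal E(z)=\sum_{j\ne0}\hat\chi(z+2\pi ij\ell).$$

For $|z|\le\ell$, both $z/\ell+2\pi ij$ and $1+z/\ell+2\pi ij$ have modulus at least $5|j|$. So $\mathcal E$ is analytic there, with $|\mathcal E|\le\ell^{-1}5^{-\ell}$.

Put $w=z/(1+z)$ and expand

$$(1+z)e^{2z}\mathcal E(z)=\sum_{j\ge0}\xi_jw^j.$$

On $|w|\le1-4/\ell$, both $|z|$ and $|1+z|$ are at most $\ell/4$, so the left side is bounded by $e^{-\ell}$. Cauchy's estimate gives $|\xi_j|\le e^{-\ell+5j/\ell}$.

Let $L_j$ be the Laguerre polynomials, which satisfy $|L_j(x)|\le e^{x/2}$ for $x\ge0$ ([14], (7.21.3)). Define $\sigma=0$ on $[0,2)$ and

$$\sigma(2+x)=e^{-x}\sum_{j\le D}\xi_jL_j(x),\qquad x\ge0.$$

Then $|\sigma(2+x)|\le(D+1)e^{-\ell/2}e^{-x/2}\le\frac14e^{-x/2}$, and

$$\hat\sigma(z)=e^{-2z}(1+z)^{-1}\sum_{j\le D}\xi_jw^j.$$

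For $|z|\le1/5$ we have $|w|\le1/4$ and $|\xi_jw^j|\le2^{-j}$. Hence $|\mathcal E-\hat\sigma|\le2^{1-D}$ there.

Take $d\nu=(1-\chi)\,d\lambda+(\chi+\sigma)\,da$. Positivity and (a) follow from the bounds on $\chi$ and $\sigma$. The signed measure $d\nu-da=(1-\chi)(d\lambda-da)+\sigma\,da$ integrates $e^{a/4}$ absolutely, with a bound free of $\ell$; this gives (b). Finally $\hat\nu-\hat\lambda=\hat\sigma-\mathcal E$, which gives (c). ||

For the second lemma we recall some facts about Meixner polynomials ([9], Section 9.10). For the geometric distribution $s(1-s)^a$ on $\mathbb N$, a complete orthonormal system is

$$\psi_j(a)=(1-s)^{-j/2}\sum_{l\le j}\binom jl(-s)^l\binom{a+l}{l}. \tag{4.1}$$

In this basis multiplication by $a$ is tridiagonal, and the entry joining $j$ and $j+1$ is $-(j+1)\sqrt{1-s}/s$. Also $\mathcal N\psi_j=j\psi_j$ for the symmetric operator

$$\mathcal Nv(a)=-s^{-1}\big\{(1-s)(a+1)[v(a+1)-v(a)]+a[v(a-1)-v(a)]\big\}. \tag{4.2}$$

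Write $\psi_r(a)=\prod_i\psi_{r_i}(a_i)$, and let $\|\cdot\|_s$ be the $L^2$ norm under products of this distribution.

**LEMMA 4.2.** *Let $k$ be even, $2\le k\le M/2$, and $s=k/(1000M)$. Suppose $m^*(M)\ge2k-1$. Then there is a positive measure $\Pi$ on $[0,\infty)^k$, carried by $\{|a|\in M+\mathbb N\}$, such that*

$$\tfrac12\|f\|_s^2\le\int|f|^2d\Pi\le\tfrac32\|f\|_s^2 \tag{4.3}$$

*for every complex polynomial $f$ of degree at most $k/2$.*

**PROOF.** For integer $y$, and hence for all $y>0$,

$$(y+1)\Lambda_{y+1}f=\Lambda_y\Big[\sum_i(a_i+1)f(a+e_i)\Big].$$

On $S_k(y)$ the bracket equals $(y+k)f(a)+\sum_i(a_i+1)[f(a+e_i)-f(a)]$, whose degree is at most that of $f$. So $(k,k)$-positivity passes from $y$ to $y+1$.

Let $\pi_j$ represent $\Lambda_{M+j}$ on $S_k(M+j)$ up to degree $k$, and put

$$\Pi=s^k\sum_{j\ge0}(1-s)^{M+j}\pi_j.$$

Each $s^{|r|}b_r$ has mean 1 under the geometric distribution. For $|r|\le k$, its $\Pi$-integral is $I_{|r|+k}$ by (2.2), where

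$$I_q=s^q\sum_{j\ge0}(1-s)^{M+j}\binom{M+j+q-1}{q-1}.$$

Here $I_1=(1-s)^M$, and summation by parts gives $I_{q+1}=I_q+(1-s)^M(M)_qs^q/q!$. Therefore, for $q\ge k$,

$$0\le1-I_q=(1-s)^M\sum_{l\ge q}\frac{(M)_ls^l}{l!}\le1000^{-k}(1-1000s)^{-M}\le\Big(\frac{e^2}{1000}\Big)^k. \tag{4.4}$$

Let $\|f\|_*$ be the sum of the absolute coefficients of $f$ in the basis $s^{|r|}b_r$. By (4.1), $\|\psi_r\|_*\le3^{|r|}$. In one variable,

$$b_ib_j=\sum_l(-1)^l\frac{(i+j-l)!}{l!\,(i-l)!\,(j-l)!}\,b_{i+j-l}.$$

The absolute values of these coefficients sum to a Delannoy number, which is at most $3^{i+j}$. Thus $\|\psi_r\psi_{r'}\|_*\le9^k$ for $|r|,|r'|\le k/2$.

There are at most $4^k$ such indices $r$. By (4.4), the Gram matrix of the $\psi_r$ under $\Pi$ differs from the identity by at most $(36e^2/1000)^k<1/2$ in operator norm. ||

**THEOREM 4.3.** (i) *There is an absolute constant $c>0$ such that $m^*(M)\ge cM^{2/3}$ for all $M>0$.*

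(ii) *For each $A>0$ there is an $M_A$ such that $m^*(M)\le2001M^{2/3}$ whenever $M\ge M_A$ and $\operatorname{dist}(M,\mathbb Z)\ge M^{-A}$.*

**PROOF OF (i).** Since $m^*\ge1$, it suffices to show that $m\le m^*(M)$ whenever $M\ge C_0m^{3/2}$, for a suitable absolute constant $C_0$.

Let $2\le k\le m$ and $d=m+1-k$. Let $f$ be a polynomial of degree at most $d$ that is non-negative and not identically zero on $S_k(M)$. After homogenizing and rescaling,

$$f=\sum_{|r|=d}c_r\prod_i\frac{a_i^{r_i}}{r_i!},\qquad\sum_r|c_r|=1,\qquad f\ge0\ \text{ on }[0,\infty)^k.$$

We show that $\Lambda_Mf>0$. Let $K\ge5$ be a constant to be chosen; the constants $C$ do not depend on it. Put $\ell=\lfloor M/(Km)\rfloor$ and $y=M/\ell$. If $C_0$ is large in terms of $K$, then

$$\ell\ge20,\qquad D=\lfloor\ell^2/10\rfloor\ge Km,\qquad Km\le y\le2Km.$$

Take $\lambda$ and $\nu$ from Lemma 4.1. Let $\mu$ and $\mu_0$ be the images of $f\,d\nu^{\otimes k}$ and $f\,d\lambda^{\otimes k}$ under $a\mapsto|a|$. Then

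$$\hat\mu(z)=\sum_rc_r\prod_i\frac{(-1)^{r_i}\hat\nu^{(r_i)}(z)}{r_i!},$$

and similarly for $\hat\mu_0$. Apply Cauchy's estimates, on discs of radius $1/10$, to parts (b) and (c) of the lemma. Since $\sum_i(r_i+1)=m+1$, we obtain

$$|\hat\mu|\le C^m\ \text{ on }\{\operatorname{Re}z\ge-\tfrac1{10},\ |z|\ge\tfrac1{10}\},\qquad|\hat\mu-\hat\mu_0|\le C^m2^{-D}\ \text{ on }\{|z|=\tfrac1{10}\}. \tag{4.5}$$

Both transforms have at zero a pole of order at most $m+1$. Let $Q(x)$ and $Q_0(x)$ be the residues there of $e^{xz}\hat\mu(z)$ and $e^{xz}\hat\mu_0(z)$. These are polynomials of degree at most $m$.

By homogeneity, $\hat\mu_0(z)=\ell^{-m-1}\sum_{j\ge0}(\Lambda_jf)e^{-zj/\ell}$. For a polynomial summand, such a sum differs from the corresponding integral by a function analytic at zero. Hence

$$Q_0(y)=\ell^{-m}\Lambda_Mf. \tag{4.6}$$

By (4.5), the coefficients of $x^j/j!$ in $Q$ are at most $C^m$ in modulus, and those in $Q-Q_0$ are at most $C^m2^{-D}$. Also $\sum_{j\le m}x^j/j!\le(3eK)^m$ for $0\le x\le3Km$. Therefore

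$$\sup_{|x-y|\le1}|Q'(x)|\le(CK)^m,\qquad|Q(y)-Q_0(y)|\le(CK)^m2^{-D}. \tag{4.7}$$

Let $\tau=e^{-y/20}$ and $\varphi(x)=\tau^{-1}(1-|x-y|/\tau)_+$. Put

$$\Phi(z)=\int e^{zx}\varphi(x)\,dx=e^{zy}\Big(\frac{\sinh(\tau z/2)}{\tau z/2}\Big)^2.$$

Fourier inversion gives $\int\varphi\,d\mu=(2\pi i)^{-1}\int_{\operatorname{Re}z=1}\Phi\hat\mu\,dz$. Move the contour to $\operatorname{Re}z=-1/10$. The residue is $\int\varphi Q\,dx$, and by (4.5) the remaining integral is at most $C^me^{-y/10}/\tau$. Combining this with (4.7) and $D\ge Km$, we find

$$Q_0(y)\ge\int\varphi\,d\mu-(CK)^me^{-Km/20}. \tag{4.8}$$

It remains to bound $\int\varphi\,d\mu$ from below. Let $G(x)$ be the density of the image of $f1_{[2,\infty)^k}\,da$ under $a\mapsto|a|$. By Lemma 4.1(a), $d\mu\ge2^{-k}G\,dx$. Since $f$ is homogeneous and non-negative, dilation shows that $G$ is non-decreasing.

There are at most $2^m$ indices $r$, so some $|c_r|\ge2^{-m}$. As $|r|=\deg f$, the mixed finite difference of $f$ of order $r$ is the constant $c_r$. Thus, for $u\in[2,3]^k$,

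$$|c_r|\le2^d\sum_{0\le j\le r}f(u+j).$$

Integrate over $u$. The cubes $[2,3]^k+j$ have disjoint interiors and lie in $\{|a|\le4m\}$, so $2^{-m}\le2^m\cdot4m\,G(4m)$. Since $y-\tau\ge4m$,

$$\int\varphi\,d\mu\ge2^{-k}G(4m)\ge32^{-m}.$$

Choose $K$ so that $CKe^{-K/20}<1/32$ in (4.8), and then choose $C_0$. Now (4.6) gives $\Lambda_Mf>0$. ||

**PROOF OF (ii).** Let $M$ be large, and let $k$ be the least even integer not less than $1000M^{2/3}$. Suppose $m^*(M)\ge2k-1$. We show that $\operatorname{dist}(M,\mathbb Z)$ is then smaller than every fixed power of $1/M$.

Take $s$ and $\Pi$ from Lemma 4.2. Note that $ks^2\ge1000$ and $1/s\sim M^{1/3}$. The plan is to find a region, of positive $\Pi$-measure, in which every coordinate is forced to be nearly an integer.

Fix a smooth $\Omega:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,10]$, vanishes on $[11,\infty)$, and has $|\Omega'|\le2$. On $\mathbb N$ let $u(a)$ be $\Omega(sa)$ divided by its norm. The square of that norm is at least $1/2$. For $0\le t\le2\pi$ put

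$$w_t(a)=e^{ita_1}\prod_{i=1}^ku(a_i),\qquad a\in\mathbb N^k.$$

The squared moduli of the coefficients of $w_t$ in the basis $\psi_r$ form the distribution of a vector $(J_1,\dots,J_k)$ with independent components. We claim that, uniformly in $t$,

$$\Pr(J_1+\dots+J_k\ge k/2-1)\le\beta,\quad\text{where }\beta=O(M^{-q})\text{ for every }q. \tag{4.9}$$

First let $i\ge2$. Summation by parts in (4.2) gives

$$EJ_i=s^{-1}\sum_as(1-s)^{a+1}(a+1)[u(a+1)-u(a)]^2.$$

Only terms with $9<sa<11$ contribute, and these $a$ have geometric probability at most $e^{-9}$. Hence

$$EJ_i\le s^{-1}\cdot(12/s)\cdot8s^2e^{-9}<1/8.$$

In the variable $x=sa$, the operator $\mathcal N$ sends $\Omega$ to

$$-x\,\frac{\Omega(x+s)-2\Omega(x)+\Omega(x-s)}{s^2}-(1-s-x)\,\frac{\Omega(x+s)-\Omega(x)}{s}.$$

This is a smooth function whose support and derivatives are bounded uniformly in $s$, and the operation can be repeated. So $EJ_i^{2q}=\|\mathcal N^qu\|_s^2$ is bounded uniformly in $s$, for each $q$. The Marcinkiewicz–Zygmund and Markov inequalities give

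$$\Pr(J_2+\dots+J_k\ge k/4)=O(k^{-q}).$$

For $J_1$, the function $e^{ita}u(a)$ is bounded by 2 and supported in $[0,11/s]$. Put $j=\lfloor1/s\rfloor$. During $j$ applications of $\mathcal N$ the support stays in $[0,12/s]$. By (4.2), each application multiplies the supremum norm by at most $50/s^2$. Thus

$$\Pr(J_1\ge k/8)\le4\big(400/(ks^2)\big)^{2j}\le4^{1-j}.$$

This proves (4.9).

Put $d_0=k/2-1$. Let $\mathsf Q_j$ be the orthogonal projection onto the span of the $\psi_r$ with $|r|=j$, and let $\mathsf P=\sum_{j\le d_0}\mathsf Q_j$. Regard $f_t=\mathsf Pw_t$ as a polynomial on $\mathbb R^k$. Since $w_{2\pi}=w_0$ on the lattice, $f_{2\pi}=f_0$ identically.

Multiplication by $a_1$ is tridiagonal, so

$$\rho_t:=\partial_tf_t-ia_1f_t=i\,(\mathsf Q_{d_0}a_1\mathsf Q_{d_0+1}-\mathsf Q_{d_0+1}a_1\mathsf Q_{d_0})w_t.$$

This polynomial has degree at most $k/2$. Each of the two operators has norm at most $k/(2s)$, so (4.9) gives $\|\rho_t\|_s\le(k/s)\beta^{1/2}$.

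At every point of $\mathbb R^k$ we have $\partial_t(e^{-ita_1}f_t)=e^{-ita_1}\rho_t$. Integrating over $[0,2\pi]$ and using (4.3), we obtain

$$\|(e^{-2\pi ia_1}-1)f_0\|_{L^2(\Pi)}\le4\pi(k/s)\beta^{1/2}. \tag{4.10}$$

The polynomial $f_0$ is symmetric, and the same argument gives (4.10) for every coordinate. Also $\|f_0\|_s^2\ge1-\beta$, so $\|f_0\|_{L^2(\Pi)}\ge1/2$ for large $M$.

On the set carrying $\Pi$, the sum $|a|$ is congruent to $M$ modulo 1. There,

$$4\operatorname{dist}(M,\mathbb Z)\le|e^{-2\pi iM}-1|\le\sum_{j=1}^k|e^{-2\pi ia_j}-1|.$$

Multiply by $|f_0|$ and take norms in $L^2(\Pi)$. By (4.10),

$$\operatorname{dist}(M,\mathbb Z)\le2\pi k^2\beta^{1/2}/s.$$

By (4.9), the right side is less than $M^{-A}$ once $M\ge M_A$. Under the hypothesis of (ii) it follows that $m^*(M)\le2k-2\le2001M^{2/3}$. ||

Taking $A=2$ shows that $m^*(M)$ has order $M^{2/3}$ outside a set of finite Lebesgue measure.

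Some separation from the integers is necessary. For an integer $M_0$, a polynomial of degree at most $M_0$ that vanishes at the lattice points of $S_k(M_0)$ vanishes on all of $S_k(M_0)$. By compactness, $m^*(M)>M_0$ for all $M$ close enough to $M_0$. We have not determined the best constants in Theorem 4.3.

## 5. Estimation of the mean of a distribution

Consider now estimating the mean of $P_1$ from its sample $X_1,\dots,X_m$, under squared error loss. Let $\alpha$ range over the measures of mass $M$ with finite second moment. Write $\mu_0$ and $\sigma^2$ for the mean and variance of $F_0$. The Bayes estimator is $p\mu_0+(1-p)\bar X$, so replacing $\bar X$ by $\bar X+h$ changes the overall expected loss by

$$E\{2ph(\bar X-\mu_0)+h^2\}. \tag{5.1}$$

**THEOREM 5.1.** (i) *If $m\le m^*(M)$, then $\bar X$ is admissible. In particular it is admissible for all $m$ when $M$ is an integer.*

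(ii) *If $M$ is not an integer and $m>2\lceil M\rceil$, then $\bar X$ is dominated by a fixed convex combination of the order statistics. The improvement is strict whenever $\sigma^2>0$.*

**PROOF.** (i) Repeat the proofs of Lemma 2.2(b) and Theorem 2.4(i), using (5.1). In (2.4), replace $\langle h_z,1_{[u_i,\infty)}\rangle$ by $h_zu_i$ and $\|h_z\|^2$ by $h_z^2$.

(ii) The mean of the reweighting (3.4) is $\bar X-\epsilon I$, where $I=\int g(m\hat F(t))\,dt$. The integrand vanishes outside the range of the sample. Hence

$$EI^2\le\max g^2\cdot E(X_{(m)}-X_{(1)})^2\le2m\sigma^2\max g^2.$$

Fix $t$ with $0<\theta=F_0(t)<1$. Let $\mu_-$ and $\mu_+$ be the means of $F_0$ conditioned on $(-\infty,t]$ and on $(t,\infty)$. The normalized restrictions of a Dirichlet process to these two sets are independent of the masses of the sets. Their expectations are the corresponding conditional distributions of $F_0$. Therefore

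$$E[\bar X-\mu_0\mid\hat F(t)]=-(\hat F(t)-\theta)(\mu_+-\mu_-).$$

By (3.3),

$$E[g(m\hat F(t))(\bar X-\mu_0)]\ge c\,\theta(1-\theta)(\mu_+-\mu_-)=c\operatorname{Cov}(X_1,1_{\{X_1>t\}}).$$

If $\theta$ is 0 or 1, both the first and the last expression vanish. Integrating over $t$ gives $E[I(\bar X-\mu_0)]\ge c\sigma^2$. Thus (5.1) is at most

$$(-2pc\epsilon+2m\epsilon^2\max g^2)\,\sigma^2.$$

The factor in parentheses is negative for small $\epsilon$, chosen independently of $\alpha$. ||

We do not know whether $\bar X$ is admissible for $m^*(M)<m\le2\lceil M\rceil$.

Our admissibility proofs show more than was stated: a competitor that is nowhere worse must coincide with $\hat F$, or with $\bar X$, at every sample. So if $M$ is unknown and its possible values include an integer, both estimators are admissible for every $m$.

These proofs use parameters $\alpha$ with atoms, which the theorems of [10] also allow. If $\alpha$ is known to be non-atomic, exact ties carry additional information and the problem changes. For estimators of the distribution function that are continuous in the data, however, nothing changes. Their overall expected loss is weakly continuous in $\alpha$, and the non-atomic parameters are dense.

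## References

[1] Bajo, E., Davis, R., De Loera, J. A., Garber, A., Garzón Mora, S., Jochemko, K. and Yu, J. (2024). Weighted Ehrhart theory: extending Stanley's nonnegativity theorem. *Adv. Math.* **444**, 109627.

[2] Brown, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. *Ann. Statist.* **9**, 1289–1300.

[3] Brown, L. D., Chow, M. and Fong, D. K. H. (1992). On the admissibility of the maximum-likelihood estimator of the binomial variance. *Canad. J. Statist.* **20**, 353–358.

[4] Cohen, M. P. and Kuo, L. (1985). The admissibility of the empirical distribution function. *Ann. Statist.* **13**, 262–271.

[5] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

[6] Ghosh, M., Lahiri, P. and Tiwari, R. C. (1989). Nonparametric empirical Bayes estimation of the distribution function and the mean. *Comm. Statist. Theory Methods* **18**, 121–146.

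[7] Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* **10**, 139–154.

[8] Hsuan, F. C. (1979). A stepwise Bayesian procedure. *Ann. Statist.* **7**, 860–868.

[9] Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues.* Springer, Berlin.

[10] Korwar, R. M. and Hollander, M. (1974). Empirical Bayes estimation of a distribution function. FSU Statistics Report M288. Published in *Ann. Statist.* **4** (1976), 581–588.

[11] Meeden, G. (1972). Some admissible empirical Bayes procedures. *Ann. Math. Statist.* **43**, 96–101.

[12] Meeden, G., Ghosh, M. and Vardeman, S. (1985). Some admissible nonparametric and related finite population sampling estimators. *Ann. Statist.* **13**, 811–817.

[13] Skibinsky, M. and Rukhin, A. L. (1989). Admissible estimators of binomial probability and the inverse Bayes rule map. *Ann. Inst. Statist. Math.* **41**, 699–716.

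[14] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.

[15] Zehnwirth, B. (1981). A note on the asymptotic optimality of the empirical Bayes distribution function. *Ann. Statist.* **9**, 221–224.
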